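# Optimal Reduced Sets for Kernel Principal Components Analysis on Data of Arbitrary Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many weighted samples are needed to reproduce the leading eigenspaces of kernel PCA for an arbitrary dataset in $\mathbb R^d$, with $d$ fixed. For the Gaussian kernel, and a well-separated eigenspace with eigenvalues at least $\lambda$, accuracy $\epsilon$ requires

$$\Theta\Big(\lambda^{-1}\big(\log^3(1/\epsilon)/\log\log(1/\epsilon)\big)^{d/2}\Big)$$

centers in the worst case. For the Laplacian, Matérn and similar kernels of Sobolev order $s$, the number is $\Theta(\lambda^{-1}\epsilon^{-d/s})$. Nothing is assumed about the diameter, tails or density of the data. The upper bounds come from selection procedures that never evaluate the kernel and that serve all eigenspaces at once. The lower bounds apply to every kernel expansion, with arbitrary centers and coefficients.

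## 1 Introduction

Each eigenfunction produced by kernel PCA (KPCA) is an expansion over all $n$ samples, which makes it costly to compute, store and evaluate. Kingravi, Vela and Gray [12] proposed reduced set KPCA, in which the eigenproblem is solved on a reduced set density estimate (RSDE) with $m\ll n$ weighted centers. Their shadow estimate merges samples lying within $\sigma/\ell$ of a center. Consider the kernel $\exp(-|x-y|^p/\sigma^p)$ and the projection $P^D$ onto the $D$ leading eigenfunctions. For $\ell$ large enough, their Theorem 5.4 gives

$$\|P^D(K)-P^D(\tilde K)\|_{\rm HS}\le \frac{2\sqrt{2(1-e^{-\ell^{-p}})}}{\delta_D}. \tag{1}$$

Here $K$ and $\tilde K$ are the full and reduced operators, and $\delta_D$ is half of the eigengap. For data filling a fixed cube, $m\asymp\ell^d$ and (1) has order $m^{-p/(2d)}/\delta_D$. For widely spread data, $m$ can equal $n$.

Other guarantees fall into two groups. The first holds for all datasets and gives polynomial rates. Random sampling [21] and spectral sparsification [2, 6] approximate $K$ at the rate $m^{-1/2}$, and discrepancy methods approximate a Gaussian kernel density estimate uniformly at the rate $1/m$ [19].

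The second group uses spectral decay or tail conditions. It includes kernel thinning [9], Nyström methods [14, 18], and positive kernel quadrature [10], for which the optimal bound in terms of the spectrum was recently obtained in [15]. Applied to the squared kernel on a fixed cube, that bound gives the rate $m^{-s/d}$ for Sobolev kernels. With [3], it gives $\exp(-cm^{1/d})$ for the Gaussian. The constants degenerate as the cube grows.

This degeneration is unavoidable when the whole operator is approximated. Place nine tenths of the mass at one point and spread the rest over $2m$ distant points. Then $\delta_1\ge 2/5$, but $\lambda_{m+1}\asymp1/m$. Every rank-$m$ operator therefore differs from $K$ by $\Omega(1/m)$ in operator norm and by $\Omega(m^{-1/2})$ in Hilbert-Schmidt norm.

**Approach.** The operator needs to be accurate only on its leading eigenfunctions. These are small wherever the data is sparse, and a probability measure can be dense in few places. For the Gaussian, an eigenfunction loses a factor $\exp(-cR\sqrt{\log R})$ across a ball of radius $R$ and small mass. Accordingly, each cluster receives a shadow whose radius grows with its mass, and polynomial moments are matched inside the shadow to a corresponding degree.

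Several ingredients have precedents. The decay estimate is in the spirit of Agmon's estimates [1], and a one-step tail bound for kernel eigenfunctions appears in [16]. Local moment matching, and lower bounds from the rank of a moment matrix, are used for Gaussian mixtures by Ma, Wu and Yang [13]. The partition used for Sobolev kernels is that of Birman and Solomyak [4].

**Contribution.** Put $\omega(t)=t^{2/(3d)}\log^{1/3}(e+t)$. For every dataset and every $m$, this paper constructs one reduced set of at most $m$ samples such that, for all $D$,

$$\|P^D(K)-P^D(\tilde K)\|_{\rm HS}\le C\sqrt D\,\frac{\lambda_D}{\delta_D}\times\begin{cases}e^{-c\,\omega(m\lambda_D)}&\text{Gaussian},\\ (m\lambda_D)^{-s/d}&\text{Sobolev order } s.\end{cases}\tag{2}$$

The constants depend only on $d$ and the kernel profile (Theorem 5.4). The two cases cover every kernel in (1), with $s=(d+p)/2$ when $0<p<2$. To my knowledge, (2) is the first superpolynomial eigenspace rate for reduced sets that is uniform over all datasets.

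The second contribution is a matching lower bound, up to the values of $c$ and $C$, on datasets with $\delta_D\asymp\lambda_D$ (Theorem 6.1). It also covers Nyström methods and freely optimized centers. In particular, the Gaussian exponent $1/d$ known for bounded data cannot hold uniformly, and the correct exponent is $2/(3d)$.

**Organization.** Section 2 fixes notation and the kernel classes. Section 3 reduces the eigenspace error to a residual. Section 4 gives the selection procedures, and Section 5 bounds their errors. Section 6 proves the lower bounds.

## 2 KPCA and the Two Kernel Classes

This section collects the definitions and the standard facts used later. The data is rescaled so that $\sigma=1$, and $k(x,x)=1$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and write $k_x=k(\cdot,x)$. Unmarked norms are $\mathcal H$-norms or operator norms. The constants $c,C>0$ depend only on $d$ and $k$, and may change between lines.

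Let $\mu$ be the empirical measure of $x_1,\dots,x_n\in\mathbb R^d$. As in [12], the KPCA operator is the uncentered operator

$$K=\int\langle\cdot,k_x\rangle k_x\,d\mu(x),\qquad (Kf)(y)=\int k(x,y)f(x)\,d\mu(x).$$

Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to one, and $\delta_D=(\lambda_D-\lambda_{D+1})/2$. Its spectral projection onto $[\lambda,\infty)$ is $\Pi_\lambda$.

A *reduced set* of size $m$ is a nonnegative measure $\tilde\mu$ on at most $m$ samples. It defines $\tilde K$ and $\tilde\lambda_i$ in the same way. With $E=\tilde K-K$,

$$\langle Ef,g\rangle=\int fg\,d(\tilde\mu-\mu).$$

For either operator, $P^D$ denotes the projection onto the eigenvalues strictly larger than the $(D+1)$st. This is the usual rank-$D$ projection whenever the gap is positive. It is unchanged if the weights are rescaled.

**The Gaussian kernel.** Let $k(x,y)=e^{-|x-y|^2}$. By [17], each $f\in\mathcal H$ extends to an entire function on $\mathbb C^d$, and

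$$\|f\|^2=\int_{\mathbb R^d}u_f(x)\,dx,\qquad u_f(x)=(2/\pi)^d\int_{\mathbb R^d}|f(x+iy)|^2e^{-4|y|^2}dy .$$

Let $z\in\mathbb R^d$, $r\ge1$, and $\zeta\in\mathbb C^d$ with $\max_a|\zeta_a-z_a|\le r$. The mean value inequality on the unit polydisc about $\zeta$ gives

$$|f(\zeta)|^2\le e^{16dr^2}\int_{|x-z|_\infty\le2r}u_f(x)\,dx. \tag{3}$$

Suppose that a measure $\rho$ gives mass at most $b$ to every unit cube. Then (3) with $r=1$ and Fubini's theorem give

$$\int f^2\,d\rho\le Cb\|f\|^2. \tag{4}$$

**Kernels of Sobolev order $s$.** These are the kernels $k(x,y)=\varphi(x-y)>0$ with two properties:

- $\mathcal H=H^s(\mathbb R^d)$ with equivalent norms, where $s>d/2$.
- $\varphi$ is smooth away from $0$, and it and all its derivatives decay faster than any power at infinity.

Matérn kernels belong to this class [20]. So does $e^{-|x-y|^p}$ for $0<p<2$, with $s=(d+p)/2$, because its Fourier transform is comparable to $(1+|\xi|)^{-d-p}$ [5].

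For $z\in\mathbb Z^d$, let $Q_z=z+[0,1)^d$, and let $\|f\|_z$ be the Sobolev-Slobodeckij norm of $f$ on $Q_z$. Then

$$\sum_z\|f\|_z^2\le C\|f\|^2,\qquad \sup_{Q_z}|f|\le C\|f\|_z. \tag{5}$$

On any cube $S$ of side $r$, there is a polynomial $\pi$ of degree less than $s$ such that

$$\sup_S|f-\pi|\le Cr^{s-d/2}|f|_{H^s(S)} \tag{6}$$

(see [4, 8]). The squared seminorms $|f|^2_{H^s(S)}$ of disjoint subcubes of $Q_z$ sum to at most $\|f\|_z^2$.

## 3 Reduced Set KPCA with a Small Residual

This section shows that a crude bound on $E$ suffices, provided that $E$ is very small on the leading eigenfunctions. The argument is a relative form of the Davis-Kahan theorem [7]; see [11] for related relative bounds. Define

$$A_\lambda=(K+\lambda)^{-1/2}E(K+\lambda)^{-1/2}.$$

**Lemma 3.1.** *Let $\lambda=\lambda_D>0$. Assume $\|A_\lambda\|\le1/8$, and put $\eta=\|A_\lambda\Pi_{\lambda/4}\|$. Then $|\tilde\lambda_D-\lambda_D|\le4\eta\lambda$. If $\delta_D>0$, then also*

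$$\|P^D(K)-P^D(\tilde K)\|\le 8\eta\lambda/\delta_D .$$

*Proof.* Write $\Pi^\perp=I-\Pi_{\lambda/4}$ and $\delta=\delta_D$. Since $\|A_\lambda-\Pi^\perp A_\lambda\Pi^\perp\|\le2\eta$,

$$\tilde K\preceq K+\tfrac18\Pi^\perp(K+\lambda)+2\eta(K+\lambda).$$

By the min-max principle,

$$\tilde\lambda_i\le\max\{\lambda_i,\lambda/2\}+4\eta\lambda\qquad(i\ge D).$$

On the span of the first $D$ eigenfunctions of $K$, we have $\langle\tilde Kf,f\rangle\ge(1-2\eta)\langle Kf,f\rangle$. Hence $\tilde\lambda_D\ge(1-2\eta)\lambda$, which completes the first claim.

The second claim is trivial if $8\eta\lambda\ge\delta$, so assume otherwise. As $\delta\le\lambda/2$, the preceding bounds give $\tilde\lambda_{D+1}\le\lambda-\delta/2<\tilde\lambda_D$. Thus $P=P^D(K)$ and $\tilde P=P^D(\tilde K)$ both have rank $D$, and $\|P-\tilde P\|=\|X\|$ for $X=(I-\tilde P)P$. With $K^{-1}$ taken on the range of $P$,

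$$X=\tilde KXK^{-1}P-(I-\tilde P)EK^{-1}P .$$

The first term has norm at most $(1-\delta/(2\lambda))\|X\|$. Since $K+\lambda\preceq2(\tilde K+\lambda)$, the second has norm at most

$$\|(I-\tilde P)(K+\lambda)^{1/2}\|\cdot\eta\cdot\|(K+\lambda)^{1/2}K^{-1}P\|\le2\sqrt\lambda\cdot\eta\cdot\sqrt{2/\lambda}\le3\eta .$$

Therefore $\|X\|\le6\eta\lambda/\delta$. ∎

## 4 Two Multiscale RSDEs

Both procedures in this section discard some samples and compress the others in groups. To *recombine a group to degree $q$* means to replace its measure by a nonnegative measure on at most $\binom{q+d}{d}$ of its points, preserving the integral of every polynomial of degree at most $q$. Carathéodory's theorem provides such a measure. In particular, the mass of the group is preserved.

Set $M=m/C_0$, where $C_0$ is the constant fixed in Lemma 4.1. For integers $j\ge0$, let

$$N_j=2^j\sqrt{j+1},\qquad \Psi_j=2^{jd}N_j^{d/2}.$$

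These satisfy $1\le\sqrt{N_j}\le2^j$ and $\Psi_{j+1}\le C\Psi_j$. Moreover,

$$N_j=\Psi_j^{2/(3d)}(j+1)^{1/3}\asymp\omega(\Psi_j). \tag{7}$$

Cubes are half-open, and $3Q$ is the cube concentric with $Q$ and three times as wide.

**Algorithm 1 (Multiscale shadows, Gaussian kernel).**

1. Call a dyadic cube $Q$ of side $2^j$, $j\ge0$, *heavy* if $\mu(Q)\ge\Psi_j/M$. Its shadow is $3Q$.
2. The *level* of a sample is the largest $j$ for which it lies in the shadow of a heavy cube of side $2^j$. Samples in no shadow have level $-1$ and are discarded.
3. For each $j\ge0$, group the samples of level $j$ by the cells of a fixed grid of side $\sqrt{N_j}$. Recombine each group to degree $\lceil25dN_j\rceil$.

**Algorithm 2 (Kernels of Sobolev order $s$).**

1. For $z\in\mathbb Z^d$, put
$$a_z=\sum_{z'}\mu(Q_{z'})(1+|z-z'|)^{-d-1},\qquad\theta_z=a_z(Ma_z)^{-2s/d}.$$
2. If $Ma_z<1$, discard the samples in $Q_z$.
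3. Otherwise, starting from $Q_z$, split a cube $S$ of side $r$ into its $2^d$ children whenever $\mu(S)r^{2s-d}>\theta_z$. Recombine each final cube to degree $2\lceil s\rceil$.

**Lemma 4.1.** *If $C_0$ is large enough, both algorithms return at most $m$ centers.*

*Proof.* In Algorithm 1, the heavy cube that determines the level of a sample is maximal under inclusion. Maximal heavy cubes are disjoint, so their values $\Psi_j$ sum to at most $M$. The shadow of one of side $2^j$ meets at most $C(2^j/\sqrt{N_j})^d$ cells of the level-$j$ grid. Each cell contributes at most $CN_j^d$ centers. The shadow thus costs at most $C\Psi_j$, and the total is at most $CM$.

In Algorithm 2, let $T=Ma_z\ge1$. Since $\mu(Q_z)\le a_z$, the number of subcubes of side $2^{-i}$ that are split is at most

$$\min\{2^{id},\,T^{2s/d}2^{-i(2s-d)}\}.$$

These bounds sum over $i\ge 0$ to at most $CT$. Each final cube contributes at most $C$ centers, and $\sum_za_z\le C$. The total is again at most $CM$. ∎

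Neither algorithm uses $D$, the spectrum, or any kernel value. In exact arithmetic, both take $n\,\mathrm{poly}(m,\log n)$ operations, since recombination removes one sample with each linear solve of size $O(m)$. In Algorithm 2, the condition $Ma_z\ge1$ forces mass at least $1/(2M)$ within distance $CM^{1/(d+1)}$ of $z$. Counting samples on a grid of that width leaves only $O(M^2)$ values of $a_z$ to compute.

## 5 Analysis of Approximation Error

This section bounds the residual of each algorithm and then derives the eigenspace bound. The Gaussian case rests on the following decay estimate, in which $B(x,R)$ is the closed ball.

**Lemma 5.1 (Decay Across a Light Ball).** *Let $\nu$ be a finitely supported nonnegative measure. Let $F\ge0$ be bounded and satisfy $F\le TF$, where $TF(z)=\int e^{-|z-y|^2}F(y)\,d\nu(y)$. If $\nu(B(x,R))\le1/2$, then*

$$TF(x)\le2\int_{|y-x|>R}G(|y-x|)F(y)\,d\nu(y),\qquad G(r)=\sum_{i\ge0}\frac{e^{-r^2/(i+1)}}{i!}.$$

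*The function $G$ is decreasing, and $G(r)\le C\exp(-cr\sqrt{\log(e+r)})$.*

*Proof.* Write $r_y=|y-x|$ and $U(r)=\sup_{B(x,r)}TF$. For $0\le r\le R$, the part of the integral over $B(x,r)$ contributes at most $U(r)/2$ to $U(r)$. Absorbing this part gives

$$U(r)\le2\int_{r<r_y\le R}e^{-(r_y-r)^2}U(r_y)\,d\nu(y)+2\int_{r_y>R}e^{-(r_y-r)^2}F(y)\,d\nu(y).$$

Iterate this inequality from $r=0$. The radii increase strictly and $\nu$ has finite support, so the iteration terminates.

The term with $i$ intermediate points carries the factor $2^{i+1}$. It is an integral over $0<r_{y_1}<\dots<r_{y_i}\le R<r_y$. By symmetry, the ordered tuples $(y_1,\dots,y_i)$ have $\nu^{\otimes i}$-measure at most $2^{-i}/i!$. The $i+1$ increments of the radius sum to $r_y$, so their squares sum to at least $r_y^2/(i+1)$. Summing over $i$ proves the first claim.

For large $r$, put $a=r/\sqrt{\log r}$. The terms of $G(r)$ with $i+1\le a$ sum to at most $e\cdot e^{-r\sqrt{\log r}}$. The others sum to at most $\sum_{i>a-1}1/i!\le e^{-ca\log a}$, and $a\log a\asymp r\sqrt{\log r}$. ∎

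**Theorem 5.2 (Gaussian Residual Bound).** *For the Gaussian kernel, the output of Algorithm 1 satisfies*

$$\|E\|\le\frac Cm,\qquad\|E\,\Pi_\lambda\|\le\frac Cm\,e^{-c\,\omega(m\lambda)}\quad\text{for every }\lambda>0.$$

*Proof.* Let $x$ be a sample of level $j$, and let $i>j$. The ball $B(x,2^i)$ is covered by the $3^d$ dyadic cubes $Q$ of side $2^i$ with $x\in3Q$. None of them is heavy, so

$$\mu(B(x,2^i))\le3^d\Psi_i/M. \tag{8}$$

Write $E=\sum_{j\ge-1}E_j$, where $E_j$ is the contribution of the samples of level $j$.

*Step 1: the error at one level.* By (8) and (4), $\|E_{-1}\|\le C/M$.

Now let $j\ge0$, $r=\sqrt{N_j}$ and $q=\lceil25dN_j\rceil$. Consider a group of level $j$ in a cell with center $z$. By (8), its mass is at most $C\Psi_j/M$. Put $I_z(f)=\int_{|x-z|_\infty\le2r}u_f$.

For $x$ in the cell, (3) bounds the function $\tau\mapsto(fg)(z+\tau(x-z))$ on the complex disc $|\tau|\le2$ by $e^{16dN_j}\sqrt{I_z(f)I_z(g)}$. By Cauchy's estimates, $fg$ differs on the cell from its Taylor polynomial of degree $q$ at $z$ by at most

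$$2^{-q}e^{16dN_j}\sqrt{I_z(f)I_z(g)}\le e^{-N_j}\sqrt{I_z(f)I_z(g)}.$$

Recombination preserves the integral of that polynomial. The cubes $|x-z|_\infty\le2r$ overlap at most $5^d$ times. Summing over the cells and applying Cauchy-Schwarz gives

$$\|E_j\|\le C\Psi_je^{-N_j}/M. \tag{9}$$

Summing over $j$ proves the bound on $\|E\|$.

*Step 2: the high levels.* If $M\lambda<4\cdot3^d$, the second bound follows from the first. Otherwise, let $J\ge0$ be the largest integer with $4\cdot3^d\Psi_J\le M\lambda$. By (7), $N_J\ge c\,\omega(m\lambda)$. By (9),

$$\sum_{j\ge J}\|E_j\|\le Ce^{-cN_J}/M.$$

It remains to prove the same bound for $\sum_{j<J}E_j$ on the range of $\Pi_\lambda$.

*Step 3: a majorant.* Let $f$ be a unit vector in that range, and put $f_i=(\lambda K^{-1})^if$ for $i\ge0$. Then $\|f_i\|\le1$ and $f_i=\lambda^{-1}Kf_{i+1}$. For $i\ge1$, also $\int f_i^2\,d\mu=\langle Kf_i,f_i\rangle\le\lambda$. Set

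$$F=\sum_{i\ge1}2^{-i}|f_i|,\qquad\nu=2\mu/\lambda,$$

and define $T$ as in Lemma 5.1. From $|f_i|\le\frac12T|f_{i+1}|$, it follows that $F\le TF$ and $|f|\le TF$. In addition, $F\le1$ and $\int F^2d\nu\le2$.

Let $x$ be a sample of level less than $J$. By (8), $\nu(B(x,2^i))\le\Psi_i/(2\Psi_J)$ for all $i\ge J$. Thus Lemma 5.1 applies with $R=2^J$, and

$$\int_{|y-x|>2^J}G(|y-x|)\,d\nu(y)\le\sum_{i\ge J}G(2^i)\Psi_{i+1}\le Ce^{-cN_J}.$$

The lemma and Cauchy-Schwarz now give

$$f(x)^2\le Ce^{-cN_J}\int G(|y-x|)F(y)^2\,d\nu(y). \tag{10}$$

*Step 4: the low levels.* Let $\rho$ be the restriction of $\mu+\tilde\mu$ to the samples of level less than $J$. Groups of these levels have diameter at most $C2^J$, and recombination preserves their masses. Hence a unit cube containing such a sample $x$ has $\rho$-mass at most $2\mu(B(x,C2^J))$. By (8), every unit cube has $\rho$-mass at most $b=C\Psi_J/M$.

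Consequently $\int G(|y-x|)\,d\rho(x)\le Cb$ for all $y$. Integrating (10) gives $\int f^2d\rho\le Cb\,e^{-cN_J}$. For any unit vector $g$, (4) gives $\int g^2d\rho\le Cb$. Therefore

$$\Big|\sum_{j<J}\langle E_jf,g\rangle\Big|\le\int|fg|\,d\rho\le\frac{C\Psi_J}{M}e^{-cN_J}.$$

The factor $\Psi_J$ is at most polynomial in $N_J$, so it is absorbed by decreasing $c$. ∎

For Sobolev kernels, polynomial localization is enough, and it comes from finitely many applications of $K$.

**Theorem 5.3 (Sobolev Residual Bound).** *For a kernel of Sobolev order $s$ and every $\lambda\ge1/M$, the output of Algorithm 2 satisfies*

$$\|A_\lambda\|\le C(m\lambda)^{-1/2},\qquad\|A_\lambda\Pi_{\lambda/4}\|\le C(m\lambda)^{-s/d}.$$

*Proof.* Put $t=M\lambda\ge1$, and write

$$[f]_z^2=\int_{Q_z}f^2d\mu,\qquad\|f\|_\lambda^2=\int f^2d\mu+\lambda\|f\|^2,\qquad\Delta_z=\Big|\int_{Q_z}fg\,d(\tilde\mu-\mu)\Big|.$$

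It suffices to bound $\sum_z\Delta_z$ by the stated multiples of $\|f\|_\lambda\|g\|_\lambda$. For the second claim, $f$ is restricted to the range of $\Pi_{\lambda/4}$.

*Step 1: one cube.* Suppose that $Q_z$ is retained. Apply (6) on its final cubes to write $f=\pi_f+e_f$, with $\pi_f$ piecewise polynomial. By the stopping rule,

$$\int_{Q_z}e_f^2\,d(\mu+\tilde\mu)\le C\theta_z\|f\|_z^2.$$

Recombination preserves the integrals of $\pi_f^2$, $\pi_g^2$ and $\pi_f\pi_g$. So the $L^2$-norm of $\pi_f$ on $Q_z$, under either measure, is at most $[f]_z+C\sqrt{\theta_z}\|f\|_z$. Expanding $fg-\pi_f\pi_g$ gives

$$\Delta_z\le C\Big(\sqrt{\theta_z}\,\|f\|_z[g]_z+\sqrt{\theta_z}\,[f]_z\|g\|_z+\theta_z\|f\|_z\|g\|_z\Big). \tag{11}$$

*Step 2: summation.* If $a_z\ge\lambda$, then $Q_z$ is retained and $\theta_z\le\lambda t^{-2s/d}$. By (11) and (5), these cubes contribute at most $Ct^{-s/d}\|f\|_\lambda\|g\|_\lambda$ in total.

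If $a_z<\lambda$, use $[f]_z\le C\sqrt{a_z}\|f\|_z$. Whether $Q_z$ is retained or discarded,

$$\Delta_z\le Ca_z\min\{1,(Ma_z)^{-s/d}\}\,\|f\|_z\|g\|_z. \tag{12}$$

Since $s/d>1/2$, the coefficient is at most $Ca_z(Ma_z)^{-1/2}\le C\lambda t^{-1/2}$. Together with (5), this proves the first claim.

*Step 3: localization.* The assumptions on $\varphi$ give $\|k_x\|_z\le C_\alpha(1+|z-z'|)^{-\alpha}$ for all $x\in Q_{z'}$ and all $\alpha>0$. Hence, for $v\in\mathcal H$,

$$\|Kv\|_z\le C_\alpha\sum_{z'}(1+|z-z'|)^{-\alpha}a_{z'}\|v\|_{z'}.$$

The definition of $a_z$ gives $a_{z'}\le(1+|z-z'|)^{d+1}a_z$. Let $r=\lceil s/d\rceil$. Taking $\alpha$ large and using Young's inequality on $\mathbb Z^d$,

$$\sum_za_z^{-2(i+1)}\|Kv\|_z^2\le C\sum_za_z^{-2i}\|v\|_z^2\qquad(0\le i<r).$$

Any $f$ in the range of $\Pi_{\lambda/4}$ equals $K^rv$ with $\|v\|\le(4/\lambda)^r\|f\|$. Applying the last inequality $r$ times gives

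$$\sum_z(\lambda/a_z)^{2r}\|f\|_z^2\le C\|f\|^2.$$

For $a_z<\lambda$, the coefficient in (12) is at most $C\lambda t^{-s/d}(\lambda/a_z)^r$. By Cauchy-Schwarz, these cubes contribute at most $C\lambda t^{-s/d}\|f\|\|g\|$, which proves the second claim. ∎

The main result combines these estimates with Lemma 3.1.

**Theorem 5.4 (Eigenspace Bound).** *Let $\varrho(t)=e^{-c\,\omega(t)}$ for the Gaussian kernel, and let $\varrho(t)=t^{-s/d}$ for a kernel of Sobolev order $s$. For every dataset in $\mathbb R^d$ and every $m\ge1$, the corresponding algorithm returns a reduced set of size at most $m$ such that, simultaneously for all $D$ with $\delta_D>0$,*

$$\frac{1}{\sqrt{2D}}\,\|P^D(K)-P^D(\tilde K)\|_{\rm HS}\le\|P^D(K)-P^D(\tilde K)\|\le C\,\frac{\lambda_D}{\delta_D}\,\varrho(m\lambda_D).$$

*Moreover, $|\tilde\lambda_i-\lambda_i|\le C\lambda_i\,\varrho(m\lambda_i)$ whenever $m\lambda_i\ge C$, with no condition on the gaps.*

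*Proof.* The first inequality holds because the difference has rank at most $2D$.

For the Gaussian, $\|A_\lambda\|\le\|E\|/\lambda$ and $\|A_\lambda\Pi_{\lambda/4}\|\le\|E\,\Pi_{\lambda/4}\|/\lambda$. Theorems 5.2 and 5.3 therefore provide, in both cases, a constant $C_1$ such that $m\lambda\ge C_1$ implies

$$\|A_\lambda\|\le1/8,\qquad\|A_\lambda\Pi_{\lambda/4}\|\le C\varrho(m\lambda).$$

Lemma 3.1 gives both conclusions in this range. If $m\lambda_D<C_1$, the projection bound is trivial for large $C$, since $\lambda_D/\delta_D\ge2$. ∎

## 6 Optimality of the Rates

This section shows that the rates cannot be improved, even by methods more flexible than reweighting. The only restriction is that the approximate eigenfunctions be expansions in $m$ kernel functions.

**Theorem 6.1 (Lower Bound).** *For all $m,D\ge1$, there is a dataset in $\mathbb R^d$ with $1/(2D)\le\lambda_D\le1/D$ and $\delta_D\ge\lambda_D/4$ that has the following property. Let $y_1,\dots,y_m\in\mathbb R^d$ be arbitrary, and let $P'$ be any operator with range in $V=\operatorname{span}\{k_{y_1},\dots,k_{y_m}\}$. Then both $\|P^D(K)-P'\|$ and $D^{-1/2}\|P^D(K)-P'\|_{\rm HS}$ are at least*

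$$c\,e^{-C\omega(m\lambda_D)}\quad\text{(Gaussian)},\qquad c\,(1+m\lambda_D)^{-s/d}\quad\text{(Sobolev order }s).$$

*Proof.* Let $L=\lceil(2m/D)^{1/d}\rceil$, so that $DL^d\ge2m$ and $L^d\le C(1+m/D)$. For a spacing $h\le1$ chosen below, let $\Gamma=h\{0,\dots,L-1\}^d$. A *cluster* consists of the points of $\Gamma$ together with $9L^d$ further copies of the origin.

The KPCA operator of one cluster has a top eigenvalue in $[0.9,1]$, and its other eigenvalues are at most $0.1$. By the Perron-Frobenius theorem, its top unit eigenfunction is $\phi=\sum_{x\in\Gamma}\alpha_xk_x$ with all $\alpha_x>0$. Since $0.9\le0.9\,\phi(0)^2+0.1$, we have $\phi(0)\ge1/2$. The eigenvalue equation gives

$$\alpha_0\ge0.45,\qquad\alpha_x\ge\frac{\phi(x)}{10L^d}\ge\frac{k(x,y)}{10L^d}\,\alpha_y\quad(x,y\in\Gamma). \tag{13}$$

The dataset is the union of $D$ disjoint translates of the cluster by vectors in $h\mathbb Z^d$. Let $\phi_1,\dots,\phi_D$ be the corresponding translates of $\phi$. Fix any signs, and write $f=\sum_a\pm\phi_a=\sum_x\beta_xk_x$. The last sum has $DL^d$ distinct points, and $|\beta_x|\ge\min_\Gamma\alpha$. The next two steps bound $\operatorname{dist}(f,V)$ from below.

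*Gaussian kernel.* Choose

$$N=L^{2/3}\log^{1/3}(eL),\qquad h=N^{-1/2},\qquad b=\lceil N/\log(eL)\rceil.$$

Rounding equally spaced points on a segment joins the origin to any $x\in\Gamma$ by a path in $\Gamma$ with $b$ steps. Each step has length at most $\sqrt d\,h(L/b+1)$. Applying (13) along the path,

$$-\log\alpha_x\le1+b\log(10L^d)+2dh^2(L^2/b+b)\le CN.$$

Let $k^\circ(x,y)=e^{-|x-y|^2/2}$. Since $(k^\circ)^2=k$, the map $k_x\mapsto k^\circ_x\otimes k^\circ_x$ extends to a linear isometry $\mathcal J$ from $\mathcal H$ into the Hilbert-Schmidt operators on the reproducing kernel Hilbert space of $k^\circ$. It sends every element of $V$ to an operator of rank at most $m$.

For any finitely supported real sequence $v$ on $h\mathbb Z^d$,

$$\sum_{x,y}v_xv_yk^\circ(x,y)=(2\pi)^{-d/2}\int\Big|\sum_xv_xe^{ix\cdot\xi}\Big|^2e^{-|\xi|^2/2}d\xi\ \ge\ e^{-d\pi^2N/2}\sum_xv_x^2.$$

The inequality follows by restricting to $[-\pi/h,\pi/h]^d$ and using Parseval's identity.

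Let $H$ be the Gram matrix of $k^\circ$ on the $DL^d$ points. The nonzero singular values of $\mathcal Jf$ are those of $H^{1/2}\operatorname{diag}(\beta)H^{1/2}$. There are $DL^d$ of them, and each is at least $e^{-CN}$. By the Eckart-Young theorem,

$$\operatorname{dist}(f,V)\ge\sqrt{DL^d-m}\;e^{-CN}\ge c\sqrt D\,e^{-CN}.$$

*Sobolev kernel.* Choose $h=1/L$. Then $\Gamma\subset[0,1]^d$, and (13) with $y=0$ gives $|\beta_x|\ge cL^{-d}$. The open balls of radius $h/2$ about the $DL^d$ points are disjoint, so at least half of them contain no $y_i$.

Let $\chi$ be smooth and supported in the open ball of radius $1/2$, with $\chi(0)=1$. Sum over the centers of the empty balls to define the usual bump function

$$\psi=\sum_x\operatorname{sign}(\beta_x)\,\chi(L(\cdot-x)).$$

It vanishes at every $y_i$, so $\psi\perp V$. Also $\langle f,\psi\rangle\ge cD$. Disjointness of the supports gives $\|\psi\|_{H^j}\le C_j\sqrt D\,L^j$ for integers $j\ge0$. Interpolation gives $\|\psi\|\le C\sqrt D\,L^s$, and therefore

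$$\operatorname{dist}(f,V)\ge c\sqrt D\,L^{-s}.$$

*Conclusion.* In both cases $\operatorname{dist}(f,V)\ge\sqrt D\,\epsilon_*$, where $\epsilon_*=ce^{-CN}$ or $\epsilon_*=cL^{-s}$. This number does not depend on $V$, the signs or the translations. Averaging the squared distance over the signs gives

$$\sum_a\operatorname{dist}(\phi_a,V)^2\ge D\epsilon_*^2.$$

Now let the distances between the clusters tend to infinity. The Gram matrix converges to a block diagonal matrix. Hence the stated bounds on $\lambda_D$ and $\delta_D$ eventually hold, $\langle\phi_a,\phi_{a'}\rangle\to0$ for $a\ne a'$, and $\|\phi_a-P^D(K)\phi_a\|\to0$.

Let $P_V$ be the orthogonal projection onto $V$. For a large enough separation, chosen independently of $V$,

$$\|(I-P_V)P^D(K)\|_{\rm HS}\ge\tfrac12\sqrt D\,\epsilon_*.$$

This operator has rank at most $D$ and equals $(I-P_V)(P^D(K)-P')$. Both quantities in the theorem are therefore at least $\epsilon_*/2$. Finally, $L^d\le C(1+m\lambda_D)$, and so $N\le C(1+\omega(m\lambda_D))$. ∎

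Inverting the two bounds gives the optimal size of a reduced set.

**Corollary 6.2.** *Let $0<\lambda\le1/2$ and $0<\epsilon\le c$. Let $m^*$ be the least size of reduced set that suffices for $\|P^D(K)-P^D(\tilde K)\|\le\epsilon$ on every dataset and every $D$ with $\lambda_D\ge\lambda$ and $\delta_D\ge\lambda_D/4$. Then*

$$m^*\asymp\frac1\lambda\left(\frac{\log^3(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{d/2}\quad\text{(Gaussian)},\qquad m^*\asymp\frac{\epsilon^{-d/s}}{\lambda}\quad\text{(Sobolev order }s).$$

*The Gaussian statement remains true under the weaker condition $\delta_D\ge\epsilon\lambda_D$.*

*Proof.* For large $u$, the solution of $\omega(t)=u$ satisfies $t\asymp(u^3/\log u)^{d/2}$. The upper bounds follow from Theorem 5.4. In the Gaussian case, a factor $\lambda_D/\delta_D\le1/\epsilon$ only doubles the required exponent. The lower bounds follow from Theorem 6.1 with $D=\lfloor1/(2\lambda)\rfloor$, for which $\lambda\le\lambda_D\le4\lambda$. ∎

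## 7 Conclusion

This paper replaced the eigenspace bound of [12] by rates that hold for all datasets in fixed dimension. For well-separated eigenspaces, these rates are optimal among all $m$-term kernel expansions. For the Gaussian kernel, the number of centers is polylogarithmic in the inverse accuracy, although the operator itself can be approximated only at the rate $1/m$.

The results have three limits. The constants grow rapidly with $d$, so sampling bounds remain preferable in high dimension. The factor $\lambda_D/\delta_D$ is not claimed to be optimal for small gaps. The analysis, like that of [12], concerns the uncentered operator.
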